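# Minimax deconvolution of piecewise constant densities for singular errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constants depending only on the error density, the minimax $\mathbb L^1$ risk for deconvolving a density that is constant on $r\ge5$ unknown pieces of $[0,1]$, when the density of the observations is bounded by $M\ge2$. The error density has a non-vanishing Fourier transform and is the sum of a singularity of order $|x|^{\beta-1}$, $0<\beta<1$, and a function of bounded variation. With $N=nM^{-\beta/(1-\beta)}$, the rate is $r^{1/2+\beta}N^{-1/2}$ for $\beta<1/2$, $r\sqrt{\log(e+N/r^2)/N}$ for $\beta=1/2$, and $rN^{\beta-1}$ for $\beta>1/2$, each truncated at one.

*2020 Mathematics Subject Classification.* 62G05, 62C20.
*Keywords.* Density deconvolution, singular errors, minimax risk, oracle inequalities.

## 1. Introduction

We observe $n$ independent copies $Y_1,\dots,Y_n$ of
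$$Y=X+\varepsilon,$$
where $X$ has an unknown density $f_0$ and $\varepsilon$ is independent of $X$ with known density $q$. We wish to recover $f_0$ on $[0,1]$ under the loss $d_1(f,g)=\int_0^1|f-g|$. Let $\mathcal F_r(M)$ be the set of densities $f$ that vanish outside $[0,1]$, are constant on each element of some partition of $[0,1]$ into at most $r$ intervals, and satisfy $\|f*q\|_\infty\le M$. This paper is about the minimax risk
$$\mathcal R(n,r,M)=\inf_{\hat f}\sup_{f_0\in\mathcal F_r(M)}\mathbb E\big[d_1(f_0,\hat f)\big].$$

Minimax theory for deconvolution has mostly been developed under smoothness assumptions, see [6, 13, 18] for densities and [3, 12, 19] for distribution functions. Interval probabilities are treated without global smoothness in [15]. The location of a jump is estimated in [11, 16], and limit laws for a fixed step function in inverse regression are obtained in [1, 8]. These results do not determine $\mathcal R(n,r,M)$, since the pieces of a density in $\mathcal F_r(M)$ may be arbitrarily thin and tall.

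The class $\mathcal F_r(M)$ was introduced by Marteau and Sart [14], whose work is the closest to ours. When the Fourier transform of $q$ is bounded below in modulus by a multiple of $(1+|t|)^{-\beta}$ with $\beta<1/2$, they prove for large $n$ that
$$\mathcal R(n,r,M)\le C M^{1/2}r^{1/2+\beta}\sqrt{\log(rn)/n},\tag{1}$$
and they suggest that the logarithm can be dropped. They also show that the risk does not tend to zero when $q$ is bounded and $\sqrt q$ is regular. Between these two results lie the errors that are singular with $\beta\ge1/2$, such as the $\chi^2_1$ distribution. We ask how singular the error must be for the risk to tend to zero, and what the risk then is.

For the first question, any singularity is enough. Given $r\ge2$ and $M>1$, the risk tends to zero if and only if $q$ is not essentially bounded.

For the second, we consider errors with a non-vanishing Fourier transform that equal a singularity of order $|x|^{\beta-1}$, $0<\beta<1$, up to a term of bounded variation. We find the order of $\mathcal R(n,r,M)$ for all $n\ge1$, $r\ge5$ and $M\ge2$. There are three regimes.

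- If $\beta<1/2$, the logarithm in (1) can be removed, the power of $r$ is optimal, and $M^{1/2}$ must be replaced by the smaller factor $M^{\beta/(2-2\beta)}$.
- If $\beta=1/2$, a logarithm is unavoidable.
- If $\beta>1/2$, the logarithm disappears again, and the rate in $n$ is $n^{-(1-\beta)}$, even with five pieces.

The upper bounds follow from oracle inequalities that hold whenever $f_0*q$ is bounded. Our estimator needs neither $r$ nor $M$ when $\beta<1/2$. It uses $M$ when $\beta\ge1/2$, and also $r$ to get the exact logarithm at $\beta=1/2$. Our assumption covers the examples of [14, Proposition 1], but for $\beta<1/2$ it is stronger than the Fourier condition behind (1).

We write $f^\star(t)=\int e^{itx}f(x)\,dx$, $V(f)$ for the total variation of $f$, and $\mu$ for the law of $X$. The symbol $|\cdot|$ denotes Lebesgue measure or cardinality. We set $[x\pm u]=[x-u,x+u]$, and $TI$ is the interval with the same centre as $I$ and length $T|I|$. A *dyadic length* is a number $2^{-j}$, $j\ge0$. A *cell* of dyadic length $w$ is an interval $[iw,(i+1)w)$, $i\in\mathbb Z$, and a *node* is a cell included in $[0,1]$. The positive constants $c,C$ may vary from line to line. All constants depend only on $q$ and on the degree $p$ fixed in Section 3, and $\asymp$ means equality up to such constants.

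Section 2 contains the assumption and two preliminary results. The risk bounds are stated in Section 3, the estimator is built in Section 4, and the proofs are in Section 5.

## 2. Preliminaries

### 2.1. Assumption on the error density

The following condition is in force everywhere except in Proposition 2.

**Assumption 1.** The function $q^\star$ has no zero. There are $\beta\in(0,1)$ and $a_-,a_+\ge0$, not both zero, such that $V(q-q_0)<\infty$, where
$$q_0(x)=\big(a_-\mathbb 1_{x<0}+a_+\mathbb 1_{x>0}\big)|x|^{\beta-1}e^{-|x|}.$$

It holds for every gamma distribution with shape parameter $\beta<1$. It also holds for $q(x)=|x|^{\beta-1}\varphi(x)$ when $\varphi(0)>0$, $\varphi'$ is bounded and integrable, and $q^\star$ has no zero. In both cases, for the appropriate $a_\pm$, the difference $q-q_0$ has an integrable derivative.

### 2.2. Estimation of a local mass

Fix a $C^\infty$ function $\Phi$ with $\mathbb 1_{[-1/2,1/2]}\le\Phi\le\mathbb 1_{[-1,1]}$, and set $\Phi_{x,u}=\Phi((\cdot-x)/u)$. The next result provides an analogue of the vaguelettes of [5].

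**Proposition 1.** *For each $u\in(0,1]$, there is an absolutely continuous function $\Psi_u$ such that $\mathbb E[\Psi_u(z+\varepsilon)]=\Phi(z/u)$ for all $z\in\mathbb R$, and*
$$\|\Psi_u\|_1\le Cu^{1-\beta},\qquad\|\Psi_u\|_\infty\le\|\Psi_u'\|_1\le Cu^{-\beta}.$$

We put $Z_n(\Phi_{x,u})=n^{-1}\sum_{i=1}^n\Psi_u(Y_i-x)$ and extend $Z_n$ by linearity to finite combinations $v$ of the $\Phi_{x,u}$. The error
$$\xi(v)=Z_n(v)-\int vf_0$$
then has mean zero.

### 2.3. Uniform consistency

**Proposition 2.** *Let $q$ be any density, $r\ge2$ and $M>1$. If $q\notin\mathbb L^\infty$, then $\mathcal R(n,r,M)\to0$ as $n\to\infty$. If $q\in\mathbb L^\infty$, then for all $n$,*
$$\mathcal R(n,r,M)\ge\tfrac12\min\{1,(M-1)/\|q\|_\infty\}.$$

The negative part uses the same type of two-point family as [14, Proposition 4], and shows that no regularity of $\sqrt q$ is needed.

## 3. Non-asymptotic risk bounds

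### 3.1. Oracle inequalities

Fix an integer $p\ge0$. Let $\mathcal P_r$ be the set of piecewise polynomials on $[0,1]$ with degree at most $p$ and at most $r$ pieces, and let $d_1(f_0,\mathcal P_r)=\inf_{f\in\mathcal P_r}d_1(f_0,f)$. For $M\ge1$, define
$$N=nM^{-\beta/(1-\beta)}.$$

**Theorem 3.** *Under Assumption 1, the following bounds hold for all $n\ge1$, $M\ge1$ and all densities $f_0$ on $\mathbb R$ such that $\|f_0*q\|_\infty\le M$.*

(i) *If $\beta<1/2$, an estimator that does not depend on $M$ satisfies*
$$\mathbb E\big[d_1(f_0,\hat f)\big]\le C\inf_{r\ge1}\big\{d_1(f_0,\mathcal P_r)+r^{1/2+\beta}N^{-1/2}\big\}.$$

(ii) *If $\beta=1/2$ and $k\ge1$, an estimator depending on $M$ and $k$ satisfies*
$$\mathbb E\big[d_1(f_0,\hat f)\big]\le C\inf_{r\ge1}\big\{d_1(f_0,\mathcal P_r)+r\sqrt{k/N}\big\}+Ce^{-k}.$$

(iii) *If $\beta>1/2$, an estimator depending on $M$ satisfies*
$$\mathbb E\big[d_1(f_0,\hat f)\big]\le C\inf_{r\ge1}\big\{d_1(f_0,\mathcal P_r)+rN^{\beta-1}\big\}.$$

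### 3.2. Estimation of a piecewise constant density

Our main result shows that these bounds are sharp.

**Theorem 4.** *Under Assumption 1, for all $n\ge1$, $r\ge5$ and $M\ge2$, we have $\mathcal R(n,r,M)\asymp\min\{1,\rho\}$, where*
$$\rho=\begin{cases}r^{1/2+\beta}N^{-1/2}&\text{if }\beta<1/2,\\[2pt] r\sqrt{\log(e+N/r^2)/N}&\text{if }\beta=1/2,\\[2pt] rN^{\beta-1}&\text{if }\beta>1/2.\end{cases}$$
*The implied constants depend only on $q$.*

The number $N$ is an effective sample size. The narrowest uniform density allowed by the constraint has a width $\ell$ of order $M^{-1/(1-\beta)}$, and about $n\ell^\beta\asymp N$ of the errors satisfy $|\varepsilon_i|\le\ell$.

The densities used in the lower bound differ in the three regimes. Below $1/2$, they are small oscillations around this uniform density. At $1/2$, they have short oscillations whose unknown positions produce the logarithm. Above $1/2$, they have spikes of width about $1/(nM)$ that the data cannot locate to within their own width.

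### 3.3. Estimation of a unimodal or concave density

When $\beta<1/2$, the same estimator handles the shape constraints studied in [14].

**Corollary 1.** *Let $\beta<1/2$, $M\ge1$ and $\|f_0*q\|_\infty\le M$. Let $\hat f$ be the estimator of Theorem 3 (i) with $p=1$. If the variation of $f_0$ on $[0,1]$ is at most $L$, then*
$$\mathbb E\big[d_1(f_0,\hat f)\big]\le C\big(L^{(2\beta+1)/(2\beta+3)}N^{-1/(2\beta+3)}+N^{-1/2}\big).$$
*If $f_0$ is concave on $[0,1]$, then $\mathbb E[d_1(f_0,\hat f)]\le CN^{-2/(2\beta+5)}$.*

The first bound covers bounded unimodal densities. The powers of $n$ are those of [14, Corollaries 1 and 2], now without logarithms.

## 4. Estimation procedure

We use a penalized minimum distance rule, in the spirit of [4, 10, 14]. Candidates are tested against smooth bumps at all scales, as in [17], and only inside their own pieces, as in [7]. For $\beta\ge1/2$ we also use the positivity of $f_0$: the mass of a bump is at most the mass of any function above it, and the latter may be much easier to estimate.

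### 4.1. Local mass estimators

For a node $J$ with centre $x_J$, set
$$\phi_J=\Phi_{x_J,|J|/4},\qquad\theta_J(f)=\int\phi_Jf,\qquad\theta_J=\theta_J(f_0).$$
Below, $\kappa\ge1$ is a large enough constant depending only on $q$.

*Step 1.* We choose a dyadic length $h$, a tolerance $\tau$, a number $D$ and a penalty.

If $\beta>1/2$, take $1/(2nM)<h\le1/(nM)$ and $\tau=1/(nh^\beta)$. If $\beta=1/2$ and $k\le N$, take $k/(2nM)<h\le k/(nM)$ and $\tau=\sqrt{k/N}$. In both cases $D=\infty$ and $\operatorname{pen}(d)=\kappa\tau d$. If $\beta=1/2$ and $k>N$, set $\hat f=0$.

If $\beta<1/2$, let $\mathcal H$ be the set of dyadic lengths $h$ with $nh^\beta\ge e$. For $h\in\mathcal H$, define
$$k_h=\log(nh^\beta),\qquad\tau_h=\frac{k_h}{nh^\beta},\qquad D_h=\tau_h^{-1/(1-\beta)},\qquad\operatorname{pen}_h(d)=\kappa\Big(\frac{d^{1/2+\beta}}{\sqrt{k_hD_h}}+\tau_hd\Big).$$
Note that $D_h\ge e$. We *accept* $h$ if no cell of length $h$ contains more than $13k_h$ observations. We use the largest accepted length $\hat h$, with $D_{\hat h}$ and $\operatorname{pen}_{\hat h}$. If there is none, set $\hat f=0$.

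*Step 2.* To each node $J$ with centre $x$ and length $w\ge h$, we attach a finite set $\mathcal V_J$ of majorants of $\phi_J$, which contains $\phi_J$.

If $\beta<1/2$, take $\mathcal V_J=\{\phi_J\}$. If $\beta>1/2$, take all $\Phi_{x,u}$ where $u\ge w/4$ is a dyadic length.

If $\beta=1/2$, we use the logarithmic cut-offs familiar from potential theory,
$$\Pi_{x,u,j}=\frac1j\sum_{i=0}^{j-1}\Phi_{x,2^iu},\qquad j\ge1.$$
Such a cut-off is *admissible* if $h/4\le u\le2^{1-j}$. The elements of $\mathcal V_J$ of *order* $j$ are those of the following functions that involve only admissible cut-offs:
$$\Pi_{x,w/4,j},\tag{2}$$
$$\Pi_{x,2^jw,j}-\Pi_{z,2^{-j-3}w,j},\qquad z\in x+2^{-j-5}w\mathbb Z,\quad3w/8\le|z-x|\le2^{j-2}w.\tag{3}$$
There are at most $C4^j$ of them. In (3), the first term equals one on $[x\pm2^{j-1}w]$. The second is supported in $[z\pm w/16]$, which lies in that interval and avoids the support of $\phi_J$. Hence all these functions lie between $\phi_J$ and $1$. The function (2) vanishes outside $[x\pm2^{j-3}w]$. The function (3) vanishes outside $[x\pm4^jw]$ and on $[z\pm2^{-j-4}w]$.

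*Step 3.* Set $\hat\theta_J=0$ if $|J|<h$, and otherwise
$$\hat\theta_J=\Big(\min_{v\in\mathcal V_J}Z_n(v)\Big)_+.$$
For $|J|\ge h$, we have $0\le\theta_J\le\int vf_0$ for all $v\in\mathcal V_J$, with equality on the right for $v=\phi_J$. Therefore
$$|\hat\theta_J-\theta_J|\le\max_{v\in\mathcal V_J}|\xi(v)|,\tag{4}$$
$$|\hat\theta_J-\theta_J|\le\int vf_0+|\xi(v)|\quad\text{for every }v\in\mathcal V_J.\tag{5}$$

### 4.2. Selection rule

A *candidate* is a pair $(m,f)$, where $m$ is a finite partition of $[0,1]$ into intervals with rational endpoints and $f$ is, on each of them, a polynomial of degree at most $p$ with rational coefficients. For any integrable $g$, set
$$\gamma_m(g)=\sup_{\mathcal S}\Big\{\sum_{J\in\mathcal S}|\hat\theta_J-\theta_J(g)|-\operatorname{pen}(|\mathcal S|)\Big\}.$$
The supremum is over all finite, possibly empty, families $\mathcal S$ of at most $D$ disjoint nodes, each included in an element of $m$.

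Among the countably many candidates with $|m|\le D/2$, choose $(\hat m,\tilde f)$ minimizing $\gamma_m(f)+2\operatorname{pen}(|m|)$ to within $1/n$. The estimator is
$$\hat f=\tilde f_+\Big/\max\Big\{1,\int_0^1\tilde f_+\Big\}.$$
In particular, $d_1(f_0,\hat f)\le2$. We do not address its computation.

## 5. Proofs

### 5.1. Proof of Proposition 1

We first show that for every integrable $v$ of bounded variation, there is $Tv\in\mathbb L^1$ with $q*Tv=v$ and
$$\|Tv\|_1\le C\big(u^{-\beta}\|v\|_1+u^{1-\beta}V(v)\big)\quad\text{for all }u\in(0,1].\tag{6}$$

Consider $q_0$ in place of $q$. We have $q_0^\star(t)=\Gamma(\beta)[a_+(1-it)^{-\beta}+a_-(1+it)^{-\beta}]$, whose real part is at least $c(1+|t|)^{-\beta}$. So $\sigma=1/q_0^\star$ satisfies $|\sigma(t)|\le C(1+|t|)^\beta$ and $|\sigma'(t)|\le C(1+|t|)^{\beta-1}$.

Let $\eta_0=\Phi$ and $\eta_j(t)=\Phi(2^{-j}t)-\Phi(2^{1-j}t)$ for $j\ge1$. Define $K_j^\star=\sigma\eta_j$ and, for $j\ge1$, $L_j^\star(t)=K_j^\star(t)/(-it)$. By the Cauchy–Schwarz inequality and Plancherel's identity, any Schwartz function $K$ satisfies
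$$\|K\|_1\le C\big(2^{-j/2}\|K^\star\|_2+2^{j/2}\|(K^\star)'\|_2\big).$$
Thus $\|K_j\|_1\le C2^{j\beta}$ and $\|L_j\|_1\le C2^{j(\beta-1)}$. Set $T_0v=\sum_jK_j*v$. Bound the terms with $2^j\le1/u$ by $\|K_j\|_1\|v\|_1$. Since $K_j*v=L_j*dv$, the others are bounded by $\|L_j\|_1V(v)$. The series therefore converges in $\mathbb L^1$, satisfies (6), and has Fourier transform $v^\star/q_0^\star$.

Now let $\nu=T_0(q-q_0)\in\mathbb L^1$. The function $1+\nu^\star=q^\star/q_0^\star$ has no zero. Wiener's lemma [9] states that, in this case, $1/(1+\nu^\star)=1+\nu_1^\star$ for some $\nu_1\in\mathbb L^1$. Then $Tv=T_0v+\nu_1*T_0v$ has Fourier transform $v^\star/q^\star$ and satisfies (6). It is real when $v$ is.

Apply this to the density $q(-\cdot)$, which also satisfies Assumption 1, with $v=\Phi_{0,u}$ and with $v'$. Fourier transforms show that $T(v')$ is the weak derivative of $\Psi_u=Tv$. So $\Psi_u$ has an absolutely continuous version, and (6) gives the bounds. Both sides of $\mathbb E[\Psi_u(z+\varepsilon)]=v(z)$ are continuous, so the identity holds everywhere. ∎

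### 5.2. Proof of Proposition 2

Suppose that $q\in\mathbb L^\infty$ and let $\alpha=\min\{1,(M-1)/\|q\|_\infty\}$. For $u\le1$, the density $f_u=(1-\alpha)\mathbb 1_{[0,1]}+\alpha u^{-1}\mathbb 1_{[0,u]}$ lies in $\mathcal F_2(M)$. We have $d_1(f_u,f_{2u})=\alpha$, while
$$\|f_u*q-f_{2u}*q\|_1\le\|q-q(\cdot-u)\|_1\to0\quad\text{as }u\to0.$$
Le Cam's two-point bound gives $\mathcal R(n,r,M)\ge\alpha/2$.

Suppose that $q\notin\mathbb L^\infty$ and let $A(u)=\sup_x\mathbb P(\varepsilon\in[x,x+u])$. By Lebesgue's differentiation theorem, $A(u)/u\to\infty$ as $u\to0$. For $f\in\mathcal F_r(M)$ and an interval $I$ of length $u$, independence gives $A(u)\int_If\le2Mu$. The pieces of $f$ shorter than $u$ thus carry a mass at most $2rMu/A(u)$, and $f\le1/u$ on the other pieces. Uniformly bounded step functions on $[0,1]$ with at most $r$ pieces form a totally bounded subset of $\mathbb L^1$. Hence the closure $\mathcal K$ of $\mathcal F_r(M)$ is compact.

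Let $G_f$ be the distribution function of $f*q$. The map $f\mapsto G_f$ is continuous from $\mathcal K$ to the supremum norm. It is injective, because $q^\star\ne0$ near the origin and $f^\star$ is entire. Its inverse is therefore uniformly continuous. Choose $\hat f$ in a countable dense subset of $\mathcal K$, minimizing to within $1/n$ the supremum distance between $G_f$ and the empirical distribution function. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb E\|G_{\hat f}-G_{f_0}\|_\infty\le Cn^{-1/2}$ uniformly on $\mathcal K$. As the loss is bounded, the risk tends to zero uniformly. ∎

### 5.3. Auxiliary results

**Claim 1.** There are $C_0,C_1\ge1$ such that, for all Borel sets $A$, $u\in(0,1]$ and $t\ne0$,
$$\mathbb P(\varepsilon\in A)\le C_0|A|^\beta,\qquad\mathbb P(Y\in A)\le C_0|A|^\beta,\qquad\mathbb P(|\varepsilon|\le u)\ge cu^\beta,\tag{7}$$
$$|q^\star(t)|\le C|t|^{-\beta},\qquad\|q-q(\cdot-u)\|_1\le Cu^\beta,\qquad V\big(q\mathbb 1_{\{|\cdot|\ge u\}}\big)\le Cu^{\beta-1}.\tag{8}$$
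Moreover, if $\|f_0*q\|_\infty\le M$, every interval $I$ with $0<|I|\le1$ satisfies
$$\mu(I)\le\tfrac13C_1|I|^{-\beta}\,\mathbb P(Y\in3I)\le C_1M|I|^{1-\beta}.\tag{9}$$

*Proof.* The function $q_1=q-q_0$ is bounded and integrable, with $|q_1^\star(t)|\le V(q_1)/|t|$ and $\|q_1-q_1(\cdot-u)\|_1\le uV(q_1)$. The function $q_0$ is monotone on each half-line, is at most $C|x|^{\beta-1}$, and its Fourier transform was computed above. This gives (8) and the first bound in (7). The second follows by conditioning on $X$. For the third, use $\mathbb P(|\varepsilon|\le u)\ge cu^\beta-Cu$ for small $u$, and monotonicity in $u$ otherwise. Finally, $\mu(I)\,\mathbb P(|\varepsilon|\le|I|)\le\mathbb P(Y\in3I)$ yields (9). ∎

**Claim 2.** There is $C_p$ with the following property. For any interval $I\subset[0,1]$ of positive length and any polynomial $P$ of degree at most $p$, some node $J\subset I$ satisfies
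$$|I|\sup_I|P|\le C_p|\theta_J(P)|\le C_p\int_I|P|.$$

*Proof.* Markov's inequality gives $\sup_I|P'|\le2p^2|I|^{-1}\sup_I|P|$. So on an open subinterval of length $c|I|$, the polynomial keeps its sign and $|P|\ge\frac12\sup_I|P|$. This subinterval contains a node $J$ of length at least $c|I|/4$. It remains to note that $0\le\phi_J\le\mathbb 1_J$ and $\int\phi_J\ge|J|/4$. ∎

**Claim 3.** Every candidate $(m,f)$ with $|m|\le D/2$ satisfies
$$d_1(f_0,\hat f)\le C\big\{d_1(f_0,f)+\operatorname{pen}(|m|)+\gamma_m(f_0)+1/n\big\}.$$

*Proof.* Apply Claim 2 to $f-\tilde f$ on each piece of the common refinement of $m$ and $\hat m$. This gives a family $\mathcal S$ of at most $|m|+|\hat m|\le D$ nodes, allowed in both $\gamma_m$ and $\gamma_{\hat m}$. Since the penalty is non-decreasing and subadditive,
$$C_p^{-1}d_1(f,\tilde f)\le\sum_{J\in\mathcal S}|\theta_J(f)-\theta_J(\tilde f)|\le\gamma_m(f)+2\operatorname{pen}(|m|)+\gamma_{\hat m}(\tilde f)+2\operatorname{pen}(|\hat m|).$$
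The right-hand side is at most $2\gamma_m(f)+4\operatorname{pen}(|m|)+1/n$. We conclude with $\gamma_m(f)\le\gamma_m(f_0)+d_1(f_0,f)$ and $d_1(f_0,\hat f)\le2d_1(f_0,\tilde f)$. ∎

The candidates with at most $r$ pieces are dense in $\mathcal P_r$. In Sections 5.4–5.6 we fix such a candidate $(m,f)$ and put $b=d_1(f_0,f)$. It suffices to prove Theorem 3 with $b$ in place of $d_1(f_0,\mathcal P_r)$.

We shall use Bernstein's inequality in the following form. Let $\lambda\ge1$. Suppose that $\operatorname{Var}\xi(v)\le C\tau^2/\lambda$ and that each of the $n$ summands of $Z_n(v)$ is bounded by $C\tau/\lambda$. Then $\mathbb P(|\xi(v)|>y\tau)\le2e^{-c\lambda y}$ for $y\ge1$, and so
$$\mathbb E\big[(|\xi(v)|-y\tau)_+\big]\le C\tau e^{-c\lambda y}\quad\text{for }y\ge1.\tag{10}$$

### 5.4. Proof of Theorem 3 when $\beta<1/2$

**Claim 4.** Let $(\chi_i)_{i\ge1}$ be measurable functions with $\sum_i|\chi_i|\le1$, and set
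$$S_i=\sum_{l=1}^n\big(\chi_i(Y_l)-\mathbb E[\chi_i(Y)]\big),\qquad\lambda_i=n\,\mathbb E|\chi_i(Y)|.$$
Let $K>0$ and $1\le x\le\Lambda$, and suppose that $\lambda_i\le\Lambda(K/i)^{1-\beta}$ for all $i$. Then $W=\sqrt{x/\Lambda}\sum_i(|S_i|-4\sqrt{\Lambda x})_+$ satisfies
$$\log\mathbb E[e^W]\le4Ke^{-x}+xK/\beta.$$
If also $\sup_i\lambda_i\le\Lambda$, the term $xK/\beta$ can be omitted, and $\mathbb P(W>0)\le4Ke^{-x}$.

*Proof.* By monotone convergence, we may assume that the family is finite and that all $\lambda_i>0$. Let $H(t)=e^t-1-t$. For real $t_i$, convexity gives
$$e^{\sum_it_i\chi_i}\le1+\sum_i|\chi_i|\big(e^{t_i\operatorname{sgn}\chi_i}-1\big)\le1+\sum_it_i\chi_i+\sum_i|\chi_i|H(|t_i|).$$
Hence
$$\mathbb E\exp\Big(\sum_it_iS_i\Big)\le\exp\Big(\sum_i\lambda_iH(|t_i|)\Big).\tag{11}$$
Take $t=\sqrt{x/\Lambda}\le1$, $z=4\sqrt{\Lambda x}$, $t_i=t(1+\log_+(\Lambda/\lambda_i))$ and $\epsilon_i=\exp(\lambda_iH(t_i)-t_iz)$. Since $t_i\ge t$,
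$$e^W\le\prod_i\big(1+e^{t_i(S_i-z)}+e^{t_i(-S_i-z)}\big).$$
Expanding the product and applying (11) to each term gives $\mathbb E[e^W]\le\prod_i(1+2\epsilon_i)$. Chernoff's bound gives $\mathbb P(W>0)\le\sum_i2\epsilon_i$.

If $\lambda_i\le\Lambda$, the inequality $H(ty)\le t^2e^y$ for $y\ge0$ yields $\lambda_iH(t_i)\le ex$. As $4(1-\beta)\ge2$,
$$\epsilon_i\le e^{-x}(\lambda_i/\Lambda)^4\le e^{-x}\min\{1,K^2/i^2\}.$$
These terms sum to at most $2Ke^{-x}$.

If $\lambda_i>\Lambda$, then $i<K$ and $\epsilon_i\le\exp(x\lambda_i/\Lambda-4x)$, so $1+2\epsilon_i\le\exp(x\lambda_i/\Lambda)$. We conclude with $\sum_{i<K}(K/i)^{1-\beta}\le K/\beta$. ∎

Let $Q(h)$ be the largest value of $\mathbb P(Y\in I)$ over the cells $I$ of length $h$. Call $h\in\mathcal H$ *regular* if $nQ(h)\le26k_h$.

**Claim 5.** Let $h\in\mathcal H$. If $nQ(h)\le k_h$, then $h$ is rejected with probability at most $Ce^{-k_h}$. If $h$ is not regular, it is accepted with probability at most $e^{-k_h}$.

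*Proof.* Let the $\chi_i$ be the indicators of the cells, by decreasing probability. By (7), $\lambda_i\le C_0e^{k_h}i^{\beta-1}$. If $nQ(h)\le k_h$, apply Claim 4 with $\Lambda=x=3k_h$ and $K=C_0^2e^{2k_h}$. On $\{W=0\}$, every cell contains at most $13k_h$ observations. The second assertion follows because a binomial variable with mean $\lambda$ is at most $\lambda/2$ with probability at most $e^{-\lambda/8}$. ∎

**Claim 6.** Let $h$ be regular and $\kappa$ large enough. There is a random variable $R_h\ge0$ with $\mathbb E[R_h]\le C\operatorname{pen}_h(1)$ such that, when $h$ is the length used in Section 4, $\gamma_m(f_0)\le R_h$.

*Proof.* Write $k=k_h$ and $D=D_h$. Fix $w=2^jh\le1$ with $j\ge0$, and put $\Delta_j=2^{-j}D$. The definitions give
$$nw^\beta=2^jk\Delta_j^{1-\beta}=kD\Delta_j^{-\beta}.\tag{12}$$
Let $\psi=\Psi_{w/4}(\cdot-w/2)$ and let $\psi_l$ be the supremum of $|\psi|$ on $[lw,(l+1)w)$. By Proposition 1, for some constant $B$,
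$$\sum_l\psi_l\le w^{-1}\|\psi\|_1+\|\psi'\|_1\le Bw^{-\beta}.$$
For a node $J$ of length $w$, let $\chi_J=B^{-1}w^\beta\Psi_{w/4}(\cdot-x_J)$. With the notation of Claim 4,
$$\xi(\phi_J)=\frac{BS_J}{nw^\beta},\qquad|\chi_J|\le B^{-1}w^\beta\sum_l\psi_l\mathbb 1_{J+lw}.$$
It follows that $\sum_J|\chi_J|\le1$ and $\lambda_J\le nQ(w)\le26\cdot2^jk$. By (7), the sum of any $i$ of the $\lambda_J$ is at most $nC_0(iw)^\beta$. Arrange them in decreasing order. With $C_2=\max\{26,C_0\}$, (12) gives
$$\lambda_i\le C_2nw^\beta\max\{i,\Delta_j\}^{\beta-1}.$$

For an integer $1\le d\le D$, apply Claim 4 with
$$K=\max\{d,\Delta_j\},\qquad\Lambda=C_2nw^\beta K^{\beta-1},\qquad x=1+\log(K/d).$$
This is allowed, since $K\le D$ implies $x\le1+2k\le C_2k\le\Lambda$. If $K=\Delta_j$, then $\sup_i\lambda_i\le\Lambda$. Otherwise $K=d$ and $x=1$. In both cases $\log\mathbb E[e^W]\le C_3d$ with $C_3=4/e+1/\beta$. So $U_{j,d}=(W-(C_3+1)d)_+$ has expectation at most $e^{-d}$.

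The sum of any $d$ of the $|S_J|$ is at most $(4d+W)\sqrt{\Lambda x}$. Therefore the sum of $|\xi(\phi_J)|$ over at most $d$ nodes of length $w$ is at most
$$\sigma_{j,d}\big((C_3+5)d+U_{j,d}\big),\qquad\text{where }\sigma_{j,d}=\frac{B\sqrt{\Lambda x}}{nw^\beta}.$$
By (12), with $y=\Delta_j/d$,
$$\sigma_{j,d}=\frac{B\sqrt{C_2}\,d^{\beta-1/2}}{\sqrt{kD}}\times\begin{cases}y^{\beta/2}&\text{if }y\le1,\\ y^{\beta-1/2}\sqrt{1+\log y}&\text{if }y>1.\end{cases}$$
As $j$ varies, $y$ runs through a geometric sequence. Since $0<\beta<1/2$, we get $\sum_j\sigma_{j,d}\le Cd^{\beta-1/2}(kD)^{-1/2}$.

A node shorter than $h$ lies in a node of length $h$, so (9) gives $|\hat\theta_J-\theta_J|\le C_1h^{-\beta}Q(h)\le26C_1\tau_h$. Together with (4), this proves the claim with $R_h=\sum_{d\le D}\sum_j\sigma_{j,d}U_{j,d}$. ∎

*Proof of Theorem 3* (i). Since the loss is at most $2$, we may assume that $N\ge e^4$ and $r^{1+2\beta}\le N$. Let $h_0$ be the dyadic length such that $\frac14\log N<nMh_0\le\frac12\log N$. Then
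$$N^{1-\beta}\le nh_0^\beta\asymp N^{1-\beta}(\log N)^\beta.$$
So $h_0\in\mathcal H$, $nQ(h_0)\le nMh_0\le k_{h_0}$, $k_{h_0}\asymp\log N$ and $D_{h_0}\asymp N/\log N$. Therefore
$$\operatorname{pen}_{h_0}(r)\le C\big(r^{1/2+\beta}N^{-1/2}+r(\log N/N)^{1-\beta}\big)\le Cr^{1/2+\beta}N^{-1/2}.$$
The last step holds because the ratio of the second term to the first is $(r/N)^{1/2-\beta}(\log N)^{1-\beta}$, which is bounded when $r^{1+2\beta}\le N$.

For $h=2^jh_0$, we have $k_h\ge k_{h_0}$ and $\tau_h\le(1+j)2^{-j\beta}\tau_{h_0}$. Hence $\sum_{h\ge h_0}\operatorname{pen}_h(r)\le C\operatorname{pen}_{h_0}(r)$.

By Claim 5, outside an event of probability at most $C\sum_{h\ge h_0}e^{-k_h}\le C\tau_{h_0}$, the length $\hat h$ exists, is regular and is at least $h_0$. In that case, Claims 3 and 6 give
$$d_1(f_0,\hat f)\le C\Big\{b+\frac1n+\sum_{h\ge h_0,\ h\text{ regular}}\big(\operatorname{pen}_h(r)+R_h\big)\Big\}.$$
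This bound remains true if $r>D_{\hat h}/2$, since then $\operatorname{pen}_{\hat h}(r)\ge1/2$. Taking expectations ends the proof. ∎

### 5.5. Proof of Theorem 3 when $\beta=1/2$

The bound is trivial if $k>N$. Assume that $k\le N=n/M$, so that $1/n\le\tau\le1$.

Proposition 1 gives $\int|\Psi_u\Psi_{u'}|\le C\sqrt{u/u'}$ for $u\le u'$. For an admissible cut-off, we deduce
$$\operatorname{Var}\xi(\Pi_{x,u,j})\le\frac{CM}{nj^2}\sum_{i,i'<j}2^{-|i-i'|/2}\le\frac{C\tau^2}{kj}.$$
The summands of $Z_n(\Pi_{x,u,j})$ are bounded by $C/(nj\sqrt h)\le C\tau/(kj)$. By (10), there is a constant $y_0$ such that every majorant $v$ of order $j$ satisfies
$$\mathbb E\big[(|\xi(v)|-y_0\tau)_+\big]\le C\tau e^{-5kj}.\tag{13}$$

We now show that most nodes have a majorant of high order and small mass. Let $\mathcal Z$ consist of one quantile of $\mu$ of order $i\tau$ for each integer $i$ with $0<i\tau<1$. Then $|\mathcal Z|\le1/\tau$, and any interval that avoids $\mathcal Z$ has mass at most $\tau$.

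A node with centre $x$ and length $w\ge h$ is called *$j$-flat* if $4^jw\le1$ and one of the following holds:

- $\mathcal Z\cap[x\pm4^jw]$ is empty;
- $w\ge2^{j+1}h$, and $\mathcal Z\cap[x\pm4^jw]$ has diameter at most $2^{-j-5}w$.

**Claim 7.** If $J$ is $j$-flat, some $v\in\mathcal V_J$ of order $j$ satisfies $\int vf_0\le\mu(J)+2\tau$.

*Proof.* Let $I$ be the convex hull of $\mathcal Z\cap[x\pm4^jw]$, so that $\mu([x\pm4^jw]\setminus I)\le2\tau$. If $I\subset J$, or if $I$ avoids $[x\pm2^{j-3}w]$, the function (2) is suitable.

Otherwise, choose $z\in x+2^{-j-5}w\mathbb Z$ within $2^{-j-5}w$ of $I$. Then $I\subset[z\pm2^{-j-4}w]$. The set $I$ has a point at distance at least $w/2$ from $x$, and a point at distance at most $2^{j-3}w$. Hence $3w/8\le|z-x|\le2^{j-2}w$. The function (3) vanishes on $I$ and is suitable.

In both cases, flatness ensures that the cut-offs are admissible. ∎

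**Claim 8.** At most $C32^j/\tau$ nodes of length at least $h$ are not $j$-flat.

*Proof.* Fewer than $4^j$ nodes have $w>4^{-j}$. For each length $w$, a given point lies in $[x_J\pm4^jw]$ for at most $3\cdot4^j$ nodes $J$. So at most $3(j+1)4^j|\mathcal Z|$ nodes have $w<2^{j+1}h$ and $\mathcal Z\cap[x_J\pm4^jw]\ne\emptyset$.

For any other node that is not $j$-flat, the gaps between consecutive points of $\mathcal Z$ inside $[x_J\pm4^jw]$ have total length greater than $2^{-j-5}w$. A gap of length $g$ can lie in such an interval only if $w\ge g/(2\cdot4^j)$. Summing over gaps and dyadic lengths, the number of these nodes is at most
$$2^{j+5}\sum_{g}\ \sum_{w\ge g/(2\cdot4^j)}3\cdot4^j\,\frac gw\le C32^j|\mathcal Z|.\qquad∎$$

*Proof of Theorem 3* (ii). For $|J|\ge h$, let $j(J)$ be the largest $j$ such that $J$ is $j$-flat, and let $v_J$ be given by Claim 7. If there is no such $j$, take $j(J)=1$ and $v_J=\phi_J$. In all cases, $v_J$ is deterministic, has order $j(J)$, and satisfies $\int v_Jf_0\le\mu(J)+2\tau$. Moreover, $J$ is not $(j(J)+1)$-flat. By Claim 8 and (13),
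$$\sum_{|J|\ge h}\mathbb E\big[(|\xi(v_J)|-y_0\tau)_+\big]\le C\sum_{j\ge1}32^je^{-5kj}\le Ce^{-k}.\tag{14}$$

We split the nodes included in an element of $m$ into three groups.

If $|J|<h$, then (9) gives $|\hat\theta_J-\theta_J|\le C_1M\sqrt h\le C_1\tau$.

If $|J|\ge h$ and $\int_J|f|\le\tau$, then (5) gives
$$|\hat\theta_J-\theta_J|\le\int_J|f-f_0|+3\tau+|\xi(v_J)|.$$
Over disjoint nodes, the integrals sum to at most $b$.

Finally, suppose that $|J|\ge h$ and $\int_J|f|>\tau$, with $J\subset I\in m$. Claim 2 gives $|J|>\tau|I|/(C_p\int_I|f|)$. So $I$ contains at most $2C_p\tau^{-1}\int_I|f|$ such nodes, and there are at most $2C_p(1+b)/\tau$ in all. For each of them, (4) and (13) give
$$\mathbb E\big[(|\hat\theta_J-\theta_J|-y_0\tau)_+\big]\le C\tau\sum_{j\ge1}4^je^{-5kj}\le C\tau e^{-k}.$$

For $\kappa\ge\max\{C_1,y_0+3\}$, these bounds and (14) yield $\mathbb E[\gamma_m(f_0)]\le C(b+e^{-k})$. We conclude with Claim 3. ∎

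### 5.6. Proof of Theorem 3 when $\beta>1/2$

Here $1/n\le\tau\asymp N^{\beta-1}$ and $Mh^{1-\beta}\le\tau$. Let $u=2^jh/4\le1$ with $j\ge0$. By Proposition 1,
$$\operatorname{Var}\xi(\Phi_{x,u})\le CMu^{1-2\beta}/n\le C\tau^22^{-j(2\beta-1)},$$
and the summands of $Z_n(\Phi_{x,u})$ are bounded by $C\tau2^{-j\beta}$. So (10) applies with $\lambda=2^{j(2\beta-1)}$ and gives
$$\mathbb E\big[(|\xi(\Phi_{x,2^jh/4})|-\tau)_+\big]\le C\tau8^{-j}.\tag{15}$$

**Claim 9.** The number of nodes $J$ of length $2^jh$ with $\mu(3J)>\tau$ is at most $C(2^jr+b/\tau)$.

*Proof.* Let $T=2^jC_4$, where $C_4\ge3$ satisfies $3C_pC_1C_4^{-\beta}\le1/2$. For at most $(r+1)(T+1)$ nodes, $TJ$ contains an endpoint of an element of $m$. For the others, $TJ$ lies in an element of $m$. Claim 2 and (9) then give
$$\int_{3J}|f|\le\frac{3C_p}T\Big(C_1\tau(2^jT)^{1-\beta}+\int_{TJ}|f-f_0|\Big)\le\frac\tau2+\frac{3C_p}T\int_{TJ}|f-f_0|,$$
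since $T^{-\beta}2^{j(1-\beta)}\le C_4^{-\beta}$. If moreover $\mu(3J)>\tau$, then
$$\frac\tau2<\int_{3J}|f-f_0|+\frac{3C_p}T\int_{TJ}|f-f_0|.$$
The right-hand sides sum to at most $(3+6C_p)b$ over these nodes. ∎

*Proof of Theorem 3* (iii). For $|J|\ge h$, let $w=2^{j(J)}h$ be the smallest dyadic length $w\ge|J|$ such that $w=1$ or $\mu([x_J\pm w])>\tau$. If $w=|J|$, apply (4). If $w>|J|$, then $\mu([x_J\pm w/2])\le\tau$, and we apply (5) with $v=\Phi_{x_J,w/4}$. In both cases, (15) gives
$$\mathbb E\big[(|\hat\theta_J-\theta_J|-2\tau)_+\big]\le C\tau8^{-j(J)}.$$

If $j(J)=j$, the node $J'\supset J$ of length $2^jh$ either has length one or satisfies $\mu(3J')>\tau$. Each such $J'$ contains fewer than $2^{j+1}$ nodes of length at least $h$. For $|J|<h$, (9) gives $|\hat\theta_J-\theta_J|\le C_1\tau$. So for $\kappa\ge\max\{2,C_1\}$, Claim 9 yields
$$\mathbb E[\gamma_m(f_0)]\le C\tau\sum_{j\ge0}8^{-j}2^j(2^jr+b/\tau)\le C(r\tau+b).$$
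We conclude with Claim 3. ∎

### 5.7. Proof of Theorem 4

*Upper bound.* The zero estimator has risk one. Apply Theorem 3 with $p=0$, and with $k=\log(e+N/r^2)$ if $\beta=1/2$. In the latter case we may assume that $r^2\le N$, and then $e^{-k}\le r^2/N\le r\sqrt{k/N}$.

*Setting for the lower bound.* Let
$$\ell=\min\big\{1,(2C_0/M)^{1/(1-\beta)}\big\},\qquad\bar f=\ell^{-1}\mathbb 1_{[0,\ell]},\qquad\bar g=\bar f*q.$$
Then $\ell^{\beta-1}\le M$ and $n\ell^\beta\asymp N$. By (7),
$$\|\bar g\|_\infty\le M/2,\qquad\bar g\ge c\ell^{\beta-1}\ \text{ on }U=[\ell/8,7\ell/8].\tag{16}$$
Let $s=\lfloor(r-2)/3\rfloor\in[r/7,r]$. Split $[\ell/4,3\ell/4)$ into $s$ blocks $B_j=[x_j,x_j+w)$ of length $w=\ell/(2s)$.

We use the standard reduction to testing [20, Chapter 2]. Let $\Omega$ be a finite set and $(f_\omega)_{\omega\in\Omega^s}$ a family in $\mathcal F_r(M)$ with two properties:

- The restriction of $f_\omega$ to $B_j$ depends only on $\omega_j$, and distinct values give restrictions at $\mathbb L^1$ distance at least $\eta$.
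- When the other coordinates are fixed, every test for $\omega_j$ has average error probability at least $1/4$.

Putting the uniform prior on $\omega$ and applying the nearest-hypothesis test on each block gives
$$\mathcal R(n,r,M)\ge s\eta/8.\tag{17}$$

*The case $\beta\le1/2$.* Let $T\ge3$ be an integer and $0<\delta\le1/2$. Split each block into $T$ intervals of length $h=\ell/(2sT)$. For $1\le i\le T$, let $v_{j,i}$ equal $\delta/\ell$ on the left half of the $i$-th interval of $B_j$, $-\delta/\ell$ on its right half, and zero elsewhere. Put $v_{j,0}=0$ and
$$f_\omega=\bar f+\sum_{j=1}^sv_{j,\omega_j},\qquad\omega\in\{0,\dots,T\}^s.$$
These densities have at most $3s+2$ pieces and lie between $\bar f/2$ and $3\bar f/2$. They belong to $\mathcal F_r(M)$, and we may take $\eta=\delta/(2sT)$.

Let $v=v_{j,i}$ be supported on $[a,a+h]$. We have $|v^\star(t)|=4\delta\ell^{-1}\sin^2(ht/4)/|t|$. By (8) and Plancherel's identity, $\|v*q\|_2^2\le C\delta^2\ell^{-2}h^{1+2\beta}$. With (16),
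$$\int_U\frac{(v*q)^2}{\bar g}\le C\delta^2\ell^\beta(sT)^{-1-2\beta}.$$
Outside $U$, we use $|v*q|\le\delta\bar g$ and
$$v*q(y)=\int v(x)\big(q(y-x)-q(y-a)\big)\,dx.$$
The support of $v$ is at distance at least $\ell/8$ from $U^c$, so the variation bound in (8) gives
$$\int_{U^c}\frac{(v*q)^2}{\bar g}\le\delta\int_{U^c}|v*q|\le C\delta\|v\|_1h\ell^{\beta-1}\le C\delta^2\ell^\beta(sT)^{-2}.$$

Fix the coordinates other than $\omega_j$. The Kullback–Leibler divergence of the law of the sample for $\omega_j=i$ from its law for $\omega_j=0$ is at most
$$2n\int\frac{(v*q)^2}{\bar g}\le C_5\delta^2N(sT)^{-1-2\beta}=:\mathrm K.$$
By Fano's inequality, a test for $\omega_j$ is correct with average probability at most $(\mathrm K+\log2)/\log(T+1)$. This is at most $3/4$ when $\mathrm K\le\frac14\log(T+1)$. Under that condition, (17) gives $\mathcal R(n,r,M)\ge\delta/(16T)$.

If $\beta<1/2$, take $T=3$ and $\delta=c\min\{1,s^{1/2+\beta}N^{-1/2}\}$ with $c$ small. This gives the announced bound.

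If $\beta=1/2$, put $z=N/s^2$ and $T=\max\{3,\lceil\sqrt{z/\log(e+z)}\,\rceil\}$. Then $z/T^2\le\log(e+z)\le C\log(T+1)$, so a small constant $\delta$ is allowed. We get $\mathcal R(n,r,M)\ge c\min\{1,\sqrt{\log(e+z)/z}\}$, which is the announced bound since $r/7\le s\le r$.

*The case $\beta>1/2$.* Let $\delta\in(0,1)$ be a small constant, and set
$$\alpha=\min\big\{1/s,(n\ell^\beta)^{\beta-1}\big\},\qquad h=\ell\alpha^{1/(1-\beta)}/8\le w/4.$$
With $e_x=h^{-1}\mathbb 1_{[x,x+h)}$, define
$$f_\omega=(1-\delta\alpha s)\bar f+\delta\alpha\sum_{j=1}^se_{x_j+\omega_jh},\qquad\omega\in\{0,1\}^s.$$
These are densities with at most $2s+2$ pieces, and their spikes are at least $w/2$ apart. We have $e_x*q\le C_0h^{\beta-1}$ everywhere, and $e_x*q\le C(1+u^{\beta-1})$ at distance $u$ from the spike. Hence
$$\delta\alpha\sum_{j=1}^se_{x_j+\omega_jh}*q\le C\delta\alpha\Big(h^{\beta-1}+s+\sum_{i=1}^s(iw)^{\beta-1}\Big)\le C\delta\alpha\big(h^{\beta-1}+s\ell^{\beta-1}\big)\le C\delta\ell^{\beta-1}.$$
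For small $\delta$ this is at most $M/2$, so $f_\omega\in\mathcal F_r(M)$ by (16).

Changing one coordinate changes the law of the sample, in total variation, by at most
$$n\delta\alpha\|q-q(\cdot-h)\|_1\le C\delta n\ell^\beta\alpha^{1/(1-\beta)}\le C\delta.$$
For small $\delta$ this is at most $1/2$, so every test has average error probability at least $1/4$. Now (17) with $\eta=2\delta\alpha$ gives
$$\mathcal R(n,r,M)\ge\delta s\alpha/4\ge c\min\{1,rN^{\beta-1}\}.\qquad∎$$

### 5.8. Proof of Corollary 1

We may assume that $N\ge1$ and $L>0$. In the first case, the regular partition gives $d_1(f_0,\mathcal P_r)\le L/r$. Apply Theorem 3 (i) with $r=\lceil(L^2N)^{1/(2\beta+3)}\rceil$.

In the second case, $0\le f_0\le2$ on $[0,1]$. So the graph of $f_0$ over $(0,1)$ has length at most $5$, and its tangent turns by at most $\pi$. As in the classical polygonal approximation of convex curves, cut it into at most $2s$ open arcs, each of length at most $5/s$ and turning by at most $\pi/s$. The area between an arc and its chord is at most $25\pi/s^3$, so $d_1(f_0,\mathcal P_{2s})\le C/s^2$. Apply Theorem 3 (i) with $r=2s$ and $s=\lceil N^{1/(2\beta+5)}\rceil$. ∎
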